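# The Value of Network Information for Policy Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much welfare is lost by targeting treatments without the network of the target population, and how much network data recovers it. We consider sparse networks with mean degree $\Delta$ whose links form independently given individual types. Outcomes are smooth in the share of treated neighbors. Direct effects have an observed, continuously distributed component that affects neither links nor spillovers. The large-degree targeting problem has a unique, nondegenerate optimum, but interactions need not be weak. Letting the population and then $\Delta$ grow, we show that: (i) the best rule that sees the network up to distance $r$ falls short of the first best by $(c_r+o(1))\Delta^{-(2-2^{-r})}$, with explicit constants that are positive whenever the treatments of linked individuals interact; (ii) $r$ rounds of one-bit messages come within a factor of two of this loss; (iii) no adaptive survey of a share $o(\Delta^{-1/2})$ of the population improves on individualized rules to first order, while surveying a share $\Delta^{-1/2+\epsilon}$ reduces the loss to $O(\Delta^{-2+\epsilon})$.

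*Keywords:* Welfare Maximization, Spillovers, Value of Information, Network Surveys.
*JEL Codes:* C14, C31, C54, D85.

## 1 Introduction

A policy-maker who has learned from an experiment how treatments spill over between friends must still choose whom to treat in a population whose friendships she has not recorded. Viviano (2020) proposes individualized rules, which depend only on a person's own characteristics, and shows how to estimate the best rule in a given class with vanishing regret. That guarantee does not say how far the whole class is from the *first best*, the allocation chosen with full knowledge of the network. Since network surveys are expensive (Breza et al., 2020), this distance decides whether to run one. This paper asks: "what is network information worth for targeting, and how much of it is needed?"

We work with anonymous neighborhood interference. Outcomes are smooth in the share of treated neighbors, and links form independently given types, which allows for homophily and unequal degrees. Each individual has an observed direct benefit with a smooth density, excluded from link formation and from spillovers. We require that the large-degree limit of the individualized problem has a unique, nondegenerate maximizer. We do not require concavity or weak interactions. All statements let the population grow first and the mean degree $\Delta$ second.

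We make three contributions under these conditions. First, we compute the value of any local network signal. The loss of the best rule using that signal is, to leading order, half the variance of an individual's social marginal value that the signal leaves unexplained, weighted by the density of individuals at the margin.

Second, we find the exact loss of the best rule that sees the network up to distance $r$:

$$L_r=(c_r+o(1))\,\Delta^{-(2-2^{-r})},\qquad r=0,1,2,\dots$$

The constants solve an explicit recursion and are positive whenever the treatments of linked individuals interact. In that case individualized rules lose order $\Delta^{-1}$, and successive steps into the network give $\Delta^{-3/2}$, $\Delta^{-7/4}$, $\Delta^{-15/8}$, and so on. Each step closes half of the remaining distance to the exponent two. A linear-time algorithm attains each rate, and errors in its inputs enter only quadratically.

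Third, we locate the threshold for the size of a useful survey at a share $\Delta^{-1/2}$ of the population. Below it, no adaptive design has a first-order benefit. Polynomially above it, a survey recovers all but $\Delta^{-2+\epsilon}$ of first-best welfare. The individuals to survey are those near the eligibility cutoff, and they can be identified without any network data.

The main difficulty is the first best, which solves a nonconvex problem over all allocations. Replacing the network by its expectation creates errors larger than the effects we measure. We instead expand welfare around the output of our algorithm, uniformly over all allocations, with an additive error close to $\Delta^{-2}$.

Section 2 describes the problem and Section 3 states the assumptions. Sections 4 and 5 contain the main results, Section 6 treats capacity constraints, and Section 7 concludes. Proofs are in the Appendix.

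### 1.1 Related literature

Statistical treatment choice measures regret within a class of rules (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021), and Viviano (2020) extends this analysis to interference. Closest to our question is Ananth (2026), who studies allocations that use the whole target network and bounds their welfare advantage over rules applied individual by individual. We determine the asymptotic size of this advantage in a random network model, including its constant, and its decline as information is added.

Akbarpour et al. (2018) and Eckles et al. (2019) study the value of network data for seeding a diffusion. Galeotti et al. (2020) characterize optimal interventions in known network games, and Parise and Ozdaglar (2023) show that interventions designed for a graphon are asymptotically optimal in networks sampled from it. Our concern is the residual loss of such a design and what removes it. Our model combines sparse graphons and smooth anonymous responses, as in Li and Wager (2022).

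We also draw on optimization over random graphs. With identical individuals, the relative gain from knowing the graph in cut problems is of order $\Delta^{-1/2}$ (Dembo et al., 2017), and local algorithms for that gain are studied by El Alaoui et al. (2023). Gamarnik et al. (2014) show that local decisions are nearly optimal when interactions are weak relative to random individual payoffs. Our algorithm is a form of cavity message passing (Mézard and Montanari, 2009), and its analysis by a variance recursion is in the spirit of Bolthausen (2014). The quadratic cost of mistakes near a cutoff is the margin phenomenon of Mammen and Tsybakov (1999). To our knowledge, the exponents $2-2^{-r}$, their optimality among all local rules, and the survey threshold are new.

## 2 Targeting with partial network information: a stylized description

**Population and welfare.** The target population has $n$ individuals and a symmetric adjacency matrix $A$. Individual $i$ has neighbors $N_i$ and covariates $Z_i=(U_i,\tau_i)$. Here $U_i$ is a type and $\tau_i\in\mathbb R$ is a direct benefit, net of cost. For an allocation $D\in\{0,1\}^n$, let $x_i(D)$ be the share of $i$'s neighbors who are treated, set to zero if $N_i$ is empty. Welfare is the average expected outcome,

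$$W_n(D)=\frac1n\sum_{i=1}^n\Big\{\tau_iD_i+g\big(D_i,x_i(D),U_i\big)\Big\}.\tag{1}$$

**Information and loss.** A *rule of radius $r$* determines $D_i$ as a measurable function of the subgraph induced by the individuals within distance $r$ of $i$, rooted at $i$ and labeled by covariates. It may also use an independent randomization for each individual, and it may depend on $\Delta$ and on all primitives of the model. Radius zero gives individualized rules. If the rule $\pi$ induces the allocation $D^\pi$, its *loss* is

$$L(\pi)=\limsup_{n\to\infty}\ \mathbb E\Big[\max_{D\in\{0,1\}^n}W_n(D)-W_n(D^\pi)\Big].\tag{2}$$

We write $L_r$ for the infimum over rules of radius $r$. Our lower bounds also hold with $\liminf$ in (2).

**An informal account of the rate.** Suppose that the social value of treating a person is known up to an error of size $s$. Only a share of order $s$ of the population is close enough to indifference to be misassigned, so the loss is of order $s^2$. Without network data, $s=\Delta^{-1/2}$. Now look one step further. Each of the $\Delta$ neighbors has a treatment that remains in doubt with probability of order $s$, and each moves the social value by order $1/\Delta$. The new error is therefore $\sqrt{s/\Delta}$. Iterating gives the exponents above.

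## 3 Set up

### 3.1 Network and interference

**Assumption 3.1** (Network). The $Z_i$ are i.i.d. Types have a law $\alpha$ with full support on a compact metric space. Given the covariates, links are independent, with $P(A_{ij}=1\mid Z_1,\dots,Z_n)=\Delta\phi(U_i,U_j)/n$. The kernel $\phi\ge0$ is continuous and symmetric. The function $k(u)=\int\phi(u,v)\,\alpha(dv)$ is positive, with $\int k\,d\alpha=1$.

**Assumption 3.2** (Response). For $d\in\{0,1\}$, the function $g(d,x,u)$ and its first three derivatives in $x$, written $g',g'',g'''$, are continuous in $(x,u)$.

**Assumption 3.3** (Heterogeneity). Given $U=u$, the benefit $\tau$ has a density $\rho(\tau\mid u)$ that is jointly continuous, and Lipschitz in $\tau$ uniformly in $u$. Also $\mathbb E|\tau|<\infty$.

The primitives $\alpha,\phi,g,\rho$ do not vary with $\Delta$ or $n$.

### 3.2 The benchmark individualized rule

For a function $\pi(z)\in[0,1]$, let $x_\pi(u)=\mathbb E[\phi(u,U)\pi(Z)]/k(u)$. The large-degree limit of welfare is

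$$W_\infty(\pi)=\mathbb E\Big[\pi(Z)\big\{\tau+g(1,x_\pi(U),U)\big\}+(1-\pi(Z))\,g(0,x_\pi(U),U)\Big].$$

Let $\pi^*$ be a maximizer, with $x^*=x_{\pi^*}$ and $\bar\pi(u)=\mathbb E[\pi^*(Z)\mid U=u]$. Define

$$\gamma(u)=g'(1,x^*(u),u)-g'(0,x^*(u),u),\qquad b(d,u)=g'(0,x^*(u),u)+d\,\gamma(u),$$

$$\psi(u,v,d)=\frac{\gamma(u)\,(d-x^*(u))}{k(u)}+\frac{b(d,v)}{k(v)},\qquad \Gamma(u,v)=\frac{\gamma(u)}{k(u)}+\frac{\gamma(v)}{k(v)}.$$

A neighbor of type $v$ with treatment $d$ adds about $\psi(u,v,d)/\Delta$ to the social value of treating a person of type $u$. The slope of $\psi$ in $d$ is $\Gamma$. We say that *treatments interact* if $\phi\Gamma$ is not identically zero.

Let $\bar\psi(u)=\mathbb E[\phi(u,U)\psi(u,U,\pi^*(Z))]$. The derivative of $W_\infty$ at $\pi^*$ in the direction $\eta$ is $\mathbb E[\eta(Z)h^0(Z)]$, where

$$h^0(z)=\tau+g(1,x^*(u),u)-g(0,x^*(u),u)+\bar\psi(u)=:\tau-\theta(u).$$

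Hence $\pi^*=1\{h^0>0\}$ is a cutoff rule, with a continuous cutoff $\theta$. Write $\rho(u)=\rho(\theta(u)\mid u)$ for the density at the cutoff, and set

$$H(u,v)=\phi(u,v)\Gamma(u,v)+\mathbb E\Big[g''\big(\pi^*(Z),x^*(U),U\big)\frac{\phi(u,U)\phi(v,U)}{k(U)^2}\Big].$$

**Assumption 3.4** (Nondegenerate optimum). The maximizer $\pi^*$ is unique up to null sets, $\rho(u)>0$ for all $u$, and there is $c_*\in(0,1)$ such that, for every bounded measurable $\delta$,

$$\iint H(u,v)\,\delta(u)\delta(v)\,\alpha(du)\alpha(dv)\le(1-c_*)\int\frac{\delta(u)^2}{\rho(u)}\,\alpha(du).$$

The inequality with $c_*=0$ is the second-order condition for shifting treated shares by $\delta$. The assumption asks that it hold strictly.

### 3.3 Message passing

**Algorithm 1: Network Message Passing**

1. For each link, set $q^0_{j\to i}=\pi^*(Z_j)$.
2. For $t\ge1$, set
$$\xi^t_{j\to i}=\frac1\Delta\sum_{l\in N_j\setminus\{i\}}\psi(U_j,U_l,q^{t-1}_{l\to j})-\bar\psi(U_j),\qquad q^t_{j\to i}=1\{h^0(Z_j)+\xi^t_{j\to i}>0\}.$$
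3. Define $\xi_j^t$ in the same way with the sum over all of $N_j$, and $\xi^0_j=0$. Output $D^t_j=1\{h_j^t>0\}$, where $h^t_j=h^0(Z_j)+\xi_j^t$.

The allocation $D^r$ comes from a rule of radius $r$. For fixed $r$, its cost is linear in the size of the network. With finitely many types, $D^1$ needs only aggregated relational data: each person's number of friends in each group who are eligible, and ineligible, under $\pi^*$.

As $n\to\infty$, the neighborhood of an individual converges to a random tree. The root has covariates $Z$. A vertex of type $u$ has children whose types form a Poisson process with intensity $\Delta\phi(u,v)\alpha(dv)$. Benefits are independent given types. Symbols such as $\xi^t$ without a subscript refer to the root of this tree.

## 4 The value of network information

### 4.1 General signals

A *local signal* $S_i$ is a measurable function of a finite-radius neighborhood of $i$ from which $\tau_i$ has been erased. Let $L[S]$ be the infimum of the loss over rules that depend on $(Z_i,S_i)$ and on independent randomization.

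**Theorem 4.1** (Value of a signal). *Let Assumptions 3.1–3.4 hold. Fix an integer $R\ge1$ and $\epsilon>0$. As $\Delta\to\infty$, uniformly over local signals,*

$$L[S]=\Big(\frac12+o(1)\Big)\,\mathbb E\Big[\rho(U)\operatorname{Var}(\xi^R\mid U,S)\Big]+O\big(\Delta^{-2+2^{-R}+\epsilon}\big).$$

*The rule $1\{h^0(Z)+\mathbb E[\xi^R\mid U,S]>0\}$ attains this expression.*

The theorem turns the comparison with a combinatorial optimum into a prediction problem. The remainder can be brought within any power of $\Delta^{-2}$ by the choice of $R$ and $\epsilon$.

### 4.2 The return to distance

Let $\vartheta=0.564\ldots$ be half the mean absolute difference of two independent standard normal variables. Define

$$V_0(u)=\mathbb E\big[\phi(u,U)\,\psi(u,U,\pi^*(Z))^2\big],$$

$$V_r(u)=\vartheta\int\phi(u,v)\,\Gamma(u,v)^2\rho(v)\sqrt{V_{r-1}(v)}\,\alpha(dv),\qquad c_r=\frac12\int\rho\,V_r\,d\alpha.\tag{3}$$

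**Theorem 4.2** (Loss at radius $r$). *Let Assumptions 3.1–3.4 hold. For every fixed $r\ge0$,*

$$\lim_{\Delta\to\infty}\Delta^{2-2^{-r}}L_r=c_r.$$

*If treatments interact, then $c_r>0$ for all $r$. Otherwise $L_1=O(\Delta^{-2+\epsilon})$ for every $\epsilon>0$.*

**Corollary 4.3** (Individualized rules). *Let Assumptions 3.1–3.4 hold. The best rule based on own covariates and own degree has loss $(c_0^{\deg}+o(1))/\Delta$, where*

$$c_0^{\deg}=\frac12\int\rho\,\big(V_0-\bar\psi^2/k\big)\,d\alpha.$$

*This constant is positive if treatments interact.*

The corollary covers rules that use all of $(Z_i,|N_i|)$, the individual-level information in Viviano (2020). When treatments interact, no enlargement of the class of such rules and no amount of experimental data brings the loss below order $1/\Delta$. A single step into the network does.

**Example 4.1** (Linear spillovers). Take one type, $\phi=1$, normally distributed $\tau$, and $g(d,x)=bx+\gamma dx$ with $\gamma<0$. Then $W_\infty$, maximized at each treated share, is strictly concave in that share, and $H=2\gamma$. The assumptions therefore hold however large $|\gamma|$ is. We obtain

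$$V_0=(b+\gamma\bar\pi)^2+4\gamma^2\bar\pi(1-\bar\pi),\qquad V_r=4\vartheta\gamma^2\rho\sqrt{V_{r-1}},\qquad c_r=\rho V_r/2.$$

Knowing degrees removes the first term of $V_0$. Reducing the second requires information on the neighbors' covariates.

### 4.3 Message passing and estimation error

**Theorem 4.4** (Algorithm 1). *Let Assumptions 3.1–3.4 hold and fix $r\ge0$.*

*(i) As $\Delta\to\infty$, $\ \Delta^{2-2^{-r}}L(D^r)\to2^{1-2^{-r}}c_r$.*

*(ii) Replace $h^0$, $\psi$ and $\bar\psi$ in Algorithm 1, including in its first step, by estimates obtained independently of the target population. Suppose that each has uniform error at most $\kappa\le1$. Conditional on the estimates, for all large $\Delta$, the resulting rule has loss at most*

$$C\big(\Delta^{-(2-2^{-r})}+\kappa^2\big),$$

*where $C$ depends only on $r$ and the primitives.*

Part (ii) separates the two investments open to the policy-maker. A larger experiment reduces $\kappa$, while a deeper look at the target network reduces the first term.

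## 5 Network surveys

Suppose now that the policy-maker observes everyone's covariates but must pay for links. She interviews at most $\beta n$ individuals, one at a time, and each interview reveals that person's full list of neighbors. She may choose each respondent using all previous answers. She then selects any allocation, with no restriction on computation. Let $L^{\rm sv}(\beta)$ be the infimum of the loss (2) over such strategies.

**Theorem 5.1** (Survey threshold). *Let Assumptions 3.1–3.4 hold and let $\Delta\to\infty$.*

*(i) If $\beta\sqrt\Delta\to0$, then $\Delta L^{\rm sv}(\beta)\to c_0$.*

*(ii) If $\beta\sqrt\Delta\to\infty$, then $\Delta L^{\rm sv}(\beta)\to0$.*

*(iii) If $\beta=\Delta^{-1/2+\epsilon}$ with $0<\epsilon<1/2$, then $L^{\rm sv}(\beta)=O(\Delta^{-2+\epsilon})$.*

*The bounds in (ii) and (iii) are attained by interviewing individuals with the smallest $|h^0(Z_i)|$.*

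Part (i) includes snowball sampling and designs that search for central individuals. Parts (ii) and (iii) need no adaptivity. Network data rarely changes the treatment of a person far from the cutoff, so her treatment can be predicted without interviewing her.

## 6 Extensions

We treated the cost of treatment as part of $\tau$. A capacity constraint gives the same law when it is supported by a price.

**Proposition 6.1** (Capacity constraints). *Suppose that, for some $\lambda\ge0$, Assumptions 3.1–3.4 hold with $\tau-\lambda$ in place of $\tau$, and that the resulting $\pi^*$ treats a share $\bar p$. Restrict the first best to at most $\bar pn$ treatments, and restrict rules to those whose limiting treated share is at most $\bar p$. Then $\Delta^{2-2^{-r}}L_r\to c_r$ for every fixed $r$, with $c_r$ computed from $\tau-\lambda$.*

## 7 Conclusions

We have derived the loss from targeting with limited network information in a sparse random network model with heterogeneous benefits. When treatments interact, individualized rules miss the first best by order $1/\Delta$, and radius $r$ reduces this to order $\Delta^{-(2-2^{-r})}$. A survey of a vanishing share of the population, chosen by distance to the cutoff, removes almost all of the loss.

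The results are asymptotic in $\Delta$ and concern networks that are locally tree-like. They do not cover networks with many triangles, and they take the accuracy $\kappa$ of the experimental estimates as given. We also leave open whether strong interactions create a loss of order $\Delta^{-2}$ that no finite radius removes.

## References

Akbarpour, M., S. Malladi, and A. Saberi (2018). Just a few seeds more: value of network information for diffusion. SSRN 3062830.

Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.

Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica 89*, 133–161.

Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms 31*, 3–122.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics 325*, 333–366.

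Breza, E., A. G. Chandrasekhar, T. H. McCormick, and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review 110*, 2454–2484.

Dembo, A., A. Montanari, and S. Sen (2017). Extremal cuts of sparse random graphs. *Annals of Probability 45*, 1190–1217.

Eckles, D., H. Esfandiari, E. Mossel, and M. A. Rahimian (2019). Seeding with costly network information. *ACM Conference on Economics and Computation*, 421–422.

El Alaoui, A., A. Montanari, and M. Sellke (2023). Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree. *Random Structures & Algorithms 63*.

Galeotti, A., B. Golub, and S. Goyal (2020). Targeting interventions in networks. *Econometrica 88*, 2445–2471.

Gamarnik, D., D. A. Goldberg, and T. Weber (2014). Correlation decay in random decision networks. *Mathematics of Operations Research 39*, 229–261.

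Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms 51*, 538–561.

Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics 50*, 2334–2358.

Mammen, E. and A. B. Tsybakov (1999). Smooth discrimination analysis. *Annals of Statistics 27*, 1808–1829.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*, 1221–1246.

Mézard, M. and A. Montanari (2009). *Information, Physics, and Computation*. Oxford University Press.

Parise, F. and A. Ozdaglar (2023). Graphon games: A statistical framework for network games and interventions. *Econometrica 91*, 191–225.

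Viviano, D. (2020). Policy targeting under network interference. arXiv:1906.10258, December 2020 version.

## Appendix A Notation and Standard Facts

Assumptions 3.1–3.4 are in force, and $\Delta$ is sufficiently large. Constants $C$ depend on the primitives and on fixed indices such as $r,R,t,p,\epsilon$. They do not depend on $\Delta$, $n$, the rule or the signal. "With high probability" (w.h.p.) and $o_P(1)$ refer to $n\to\infty$ with $\Delta$ fixed. Put

$$\omega=1/\log\Delta,\qquad s_t=\Delta^{-1+2^{-t-1}},\qquad\text{so that}\quad s_t^2=\Delta^{-(2-2^{-t})}=s_{t-1}/\Delta.$$

Let $\bar A_{ij}=\Delta\phi(U_i,U_j)/n$. Its diagonal contributes $O(1/n)$ to the normalized sums below, and we ignore it. For a signed measure $\nu$ on types, let $\mathcal H(\nu)=\iint H\,d\nu\,d\nu$.

On the tree, $o$ is the root, $K_j$ is the number of children of $j$, and $\xi^t_{j\uparrow},q^t_{j\uparrow}$ are the messages from $j$ to its parent. Given the type, these messages have the same law as $\xi^t$ and $q^t:=D^t_o$. Also $\xi^t_{j\uparrow}$ is independent of $\tau_j$ given $U_j$. For a variable $Y$ attached to a vertex $j$, we write $Y=O_*(a)$ if $\mathbb E[|Y|^p\mid U_j=u]^{1/p}\le C_pa$ for all $p\ge2$ and all $u$.

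**(F1) Local limit.** The radius-$r$ neighborhoods of two given individuals converge in total variation to independent copies of the first $r$ generations of the tree. This is the usual branching-process coupling (Bollobás et al., 2007): binomial point processes of new neighbors converge to Poisson processes, and short cycles have vanishing probability. Consequently, the average over $i$ of a measurable function of the neighborhood, bounded by a multiple of $|\tau_i|+(1+|N_i|)^p$, converges in $L^1$ to its mean on the tree. Uniform integrability of these bounds also lets us take expectations in welfare inequalities that hold w.h.p.

**(F2) Poisson sums.** Let $T$ be the sum of a Poisson($\ell$) number of i.i.d. copies of $Y$. Its variance is $\ell\,\mathbb EY^2$. By Rosenthal's inequality, for $p\ge2$,

$$\|T-\ell\,\mathbb EY\|_p\le C_p\big\{(\ell\,\mathbb EY^2)^{1/2}+(\ell\,\mathbb E|Y|^p)^{1/p}\big\}.$$

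**(F3) Integrating out $\tau$.** The densities $\rho(\cdot\mid u)$ are uniformly bounded because they are uniformly Lipschitz. Let $(\xi,\xi')$ be independent of $\tau$ given $U$. Put $h=h^0+\xi$, $h'=h^0+\xi'$ and $J=1\{h>0\}-1\{h'>0\}$, and let $\mathbb E_\tau$ integrate over $\tau$ only. Direct integration gives

$$\mathbb E_\tau J=\{\rho(U)+O(|\xi|+|\xi'|)\}(\xi-\xi'),\qquad \mathbb E_\tau|J|=|\mathbb E_\tau J|\le C|\xi-\xi'|,$$

$$\mathbb E_\tau[Jh]=\tfrac12\{\rho(U)+O(|\xi|+|\xi'|)\}(\xi-\xi')^2.$$

**(F4) Regularized adjacency matrix** (Le et al., 2017, Theorem 1.1). Consider a graph with independent links of probabilities $p_{ij}$, and let $d=n\max p_{ij}$. With probability at least $1-1/n$, the following holds for every set of at most $10n/d$ vertices. If the links incident to the set are removed, leaving an adjacency matrix $A'$ with maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$ in operator norm.

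## Appendix B Auxiliary Lemmas

**Lemma B.1.** *For each fixed $t\ge0$:*

*(a) $\xi^t=O_*(s_0)$, $\ \mathbb E[\xi^t\mid U]=O(1/\Delta)$, and $\mathbb E[q^t\mid U]=\bar\pi(U)+O(1/\Delta)$;*

*(b) $\xi^{t+1}-\xi^t=O_*(s_t)$.*

*Proof.* Part (a) is trivial for $t=0$. For $t\ge1$, the variable $\xi^t+\bar\psi(U)$ is a Poisson sum with intensity $O(\Delta)$ and terms $O(1/\Delta)$. Its centered version is therefore $O_*(s_0)$. By induction,

$$\mathbb E[\xi^t\mid U=u]=\int\phi(u,v)\Gamma(u,v)\big\{\mathbb E[q^{t-1}\mid U=v]-\bar\pi(v)\big\}\alpha(dv)=O(1/\Delta).$$

Then (F3) gives $\mathbb E[q^t\mid U]-\bar\pi(U)=\rho(U)\mathbb E[\xi^t\mid U]+O(s_0^2)=O(1/\Delta)$.

Part (b) for $t=0$ is contained in (a). For $t\ge1$,

$$\xi^{t+1}-\xi^t=\frac1\Delta\sum_{j\in N_o}\Gamma(U,U_j)\,(q^t_{j\uparrow}-q^{t-1}_{j\uparrow}).\tag{4}$$

The conditional mean is $O(1/\Delta)$ by (a). By (F3) and induction, each term is nonzero with probability $O(s_{t-1})$. Since $\Delta s_{t-1}\ge1$, (F2) bounds the fluctuation by $C_p(s_{t-1}/\Delta)^{1/2}=C_ps_t$. ∎

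Fix $R\ge0$, and write $\bar D=D^R$ and $\bar x_i=x_i(\bar D)$. The marginal value of treating $i$ at this allocation is

$$G_i=\tau_i+g(1,\bar x_i,U_i)-g(0,\bar x_i,U_i)+\sum_{j\in N_i}\frac{g'(\bar D_j,\bar x_j,U_j)}{|N_j|}.$$

**Lemma B.2.** *On the tree, $\bar x_o-x^*(U)=O_*(s_0)$ and $G_o-h^{R+1}_o=O_*(1/\Delta)$.*

*Proof.* Write $q_j=q^R_{j\uparrow}$ for $j\ne o$. Including the parent changes the score of $j$ by $O(1/\Delta)$. Hence

$$|\bar D_j-q_j|\le e_j:=1\{|h^0(Z_j)+\xi^R_{j\uparrow}|\le C/\Delta\},\qquad \mathbb E_{\tau_j}e_j\le C/\Delta.$$

For every vertex $j$, with sums over its children $l$, define

$$\lambda_j=\frac{\Delta k(U_j)}{K_j+1},\qquad y_j=\frac{\sum_l(q_l-x^*(U_j))}{\Delta k(U_j)},\qquad \tilde x_j=x^*(U_j)+\lambda_jy_j\in[0,1].$$

Poisson moments give $\lambda_j=1+O_*(s_0)$ and $\mathbb E[\lambda_j\mid U_j]=1-e^{-\Delta k(U_j)}$. Lemma B.1(a) and (F2) give $y_j=O_*(s_0)$ and $\mathbb E[y_j\mid U_j]=O(1/\Delta)$. Also $\sum_le_l=O_*(1)$, so

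$$|\bar x_j-\tilde x_j|\le\frac{C(1+\sum_le_l)}{K_j+1}=O_*(1/\Delta).$$

In particular $\bar x_o=x^*(U)+y_o+O_*(1/\Delta)$, which proves the first claim. Taylor's formula then gives

$$g(1,\bar x_o,U)-g(0,\bar x_o,U)=g(1,x^*(U),U)-g(0,x^*(U),U)+\gamma(U)y_o+O_*(1/\Delta).\tag{5}$$

In the last term of $G_o$, replace $(\bar D_j,\bar x_j)$ by $(q_j,\tilde x_j)$. The error is at most

$$\frac C\Delta\sum_{j\in N_o}\lambda_j\Big\{e_j+\frac{1+\sum_le_l}{K_j+1}\Big\}.$$

This is $O_*(1/\Delta)$ by (F2), because $\mathbb E[e_j\lambda_j^p\mid U_j]\le C_p/\Delta$. After the replacement, the last term of $G_o$ equals

$$\frac1\Delta\sum_{j\in N_o}\frac{b(q_j,U_j)+\zeta_j}{k(U_j)},\qquad \zeta_j=\lambda_jg'(q_j,\tilde x_j,U_j)-b(q_j,U_j).\tag{6}$$

Each $\zeta_j$ depends only on the subtree of $j$, and

$$\zeta_j=b(q_j,U_j)(\lambda_j-1)+g''(q_j,x^*(U_j),U_j)\,y_j+O_*(1/\Delta)=O_*(s_0).$$

Replace $q_j$ by $\pi^*(Z_j)$ in the first two terms. By (F3), this changes their conditional mean by at most $C\,\mathbb E[|\xi^R_{j\uparrow}|(|\lambda_j-1|+|y_j|)\mid U_j]=O(1/\Delta)$. Since $\pi^*(Z_j)$ is independent of $(\lambda_j,y_j)$ given $U_j$, we get $\mathbb E[\zeta_j\mid U_j]=O(1/\Delta)$.

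By (F2), the $\zeta_j$ thus contribute $O_*(1/\Delta)$ to (6). The remaining terms of (5) and (6), together with $\tau$, add up to $h_o^{R+1}$. ∎

**Lemma B.3.** *Fix $\epsilon>0$, and let $a_{ij}$ be a bounded function of $(Z_i,Z_j)$. W.h.p., for all $f>0$ and all $\eta,\eta'\in\{0,\pm1\}^n$ with at most $fn$ nonzero entries each,*

$$\frac1{n\Delta}\Big|\sum_{i,j}a_{ij}\eta_i\eta'_j(A_{ij}-\bar A_{ij})\Big|\le\omega f^2+\Delta^{-2+\epsilon}.$$

*Proof.* Condition on the covariates. It suffices to take $f=m/n$ with $1\le m\le n$. There are at most $(2en/m)^{2m}$ pairs $(\eta,\eta')$. For each pair, the sum has independent bounded terms indexed by unordered pairs $\{i,j\}$, with total variance at most $Cm^2\Delta/n$.

Put $\ell=3m\log(2en/m)$. By Bernstein's inequality, the sum is at most $C(\sqrt{m^2\Delta\ell/n}+\ell)$ in absolute value, except with probability $2e^{-\ell}$. The total failure probability is at most $\sum_m2(2en/m)^{-m}$, which tends to zero.

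After division by $n\Delta$, the bound is at most $\omega f^2/2+Cf\log(2e/f)/(\omega\Delta)$. Considering $f\ge1/\Delta$ and $f<1/\Delta$ separately, this is at most $\omega f^2+C\omega^{-5}\Delta^{-2}$. ∎

**Lemma B.4.** *There are $\underline c,f_0,\sigma_0>0$ with the following property. Let $h=h^0+\xi$, where $\xi$ is independent of $\tau$ given $U$ and $\mathbb E[|\xi|\mid U]\le\sigma_0$. For any binary variable $D$, put $\eta=D-1\{h>0\}$, $f=\mathbb E|\eta|$ and $\nu=\mathbb E[\eta;\,U\in\cdot\,]$. If $f\le2f_0$, then*

$$\mathbb E[\eta h]+\tfrac12\mathcal H(\nu)\le-\underline c\,f^2.\tag{7}$$

*For $h=h^R$, the inequality also holds with expectations replaced by averages over the $n$ individuals, uniformly over allocations with $f\le2f_0$, up to an additive $o_P(1)$.*

*Proof.* Fix a small $\iota>0$. For $\sigma_0$ and $y_0$ small, the density of $h$ given $U=u$ is at most $(1+\iota)\rho(u)$ on $[-y_0,y_0]$. Partition the type space, up to a null set, into finitely many cells $B$ of positive measure, such that $H$ varies by at most $\iota$ on each product of cells. Let $\mu_B=\int_B\rho\,d\alpha$ and $a_B^\pm=P(U\in B,\ \eta=\pm1)$. Take $2f_0\le y_0\min_B\mu_B$.

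We have $\eta h=-|\eta h|$, and the value of $\eta$ determines the sign of $h$ when $\eta\neq0$. Therefore

$$\mathbb E\big[|h|;\,U\in B,\ \eta=\pm1\big]\ge\int_0^{y_0}\big(a_B^\pm-(1+\iota)\mu_By\big)_+dy=\frac{(a_B^\pm)^2}{2(1+\iota)\mu_B}.\tag{8}$$

Put $\Sigma=\sum_B\{(a_B^+)^2+(a_B^-)^2\}/\mu_B$. By the Cauchy–Schwarz inequality, $\Sigma\ge f^2/(2\int\rho\,d\alpha)$.

Apply Assumption 3.4 to the function equal to $\rho(u)\nu(B)/\mu_B$ on $B$. It has the same cell masses as $\nu$, and $\nu(B)^2\le(a_B^+)^2+(a_B^-)^2$. Hence $\mathcal H(\nu)\le(1-c_*)\Sigma+2\iota f^2$. Together with (8), this gives (7) for small $\iota$.

For the empirical version, (F1) and continuity of the limit show that the distribution function of $h^R_i$ within each cell converges uniformly in probability. This changes (8) by $o_P(1)$, uniformly over allocations. ∎

## Appendix C The First Best

For an allocation $D$, let $\eta=D-\bar D$, $f=n^{-1}\sum_i|\eta_i|$, and let $\nu$ put mass $\eta_i/n$ at $U_i$.

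**Lemma C.1** (Uniform expansion). *Fix $R\ge0$ and $\epsilon>0$. W.h.p., for every allocation $D$,*

$$W_n(D)-W_n(D^R)=\frac1n\sum_i\eta_ih_i^{R+1}+\frac12\mathcal H(\nu)+O\big((f+\omega)f^2+\Delta^{-2+\epsilon}\big).\tag{9}$$

*The same holds with $h_i^R$ in place of $h_i^{R+1}$, and $s_R^2\Delta^\epsilon$ in place of $\Delta^{-2+\epsilon}$.*

*Proof.* Let $\chi_i=x_i(D)-\bar x_i$. Exchanging the order of summation gives the identity

$$W_n(D)-W_n(\bar D)=\frac1n\sum_i\big(\eta_iG_i+Q_i+Q_i'\big),$$

where

$$Q_i=\eta_i\{g'(1,\bar x_i,U_i)-g'(0,\bar x_i,U_i)\}\chi_i,$$

$$Q_i'=g(D_i,\bar x_i+\chi_i,U_i)-g(D_i,\bar x_i,U_i)-g'(D_i,\bar x_i,U_i)\chi_i.$$

*The linear term.* By Lemma B.2, (F1) and Hölder's inequality, w.h.p.

$$\frac1n\sum_i|\eta_i||G_i-h_i^{R+1}|\le af^{1-1/p},\qquad a=C_p/\Delta.$$

Considering whether $f^{1+1/p}\ge a/\omega$ shows that

$$af^{1-1/p}\le\omega f^2+a\,(a/\omega)^{(p-1)/(p+1)}.$$

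For large $p$, the last term is at most $\Delta^{-2+\epsilon}$. By Lemma B.1(b), the same argument with $a=C_ps_R$ allows us to replace $h^{R+1}$ by $h^R$.

*Atypical vertices.* Call $i$ *bad* if either $|\,|N_i|/(\Delta k(U_i))-1|$ or $|\bar x_i-x^*(U_i)|$ exceeds $\Delta^{-1/4}$. By Lemma B.2, Poisson moment bounds and (F1), w.h.p.

$$\frac1n\sum_{i\text{ bad}}(1+|N_i|)\le\Delta^{-3}.$$

Call $i$ *regular* if neither $i$ nor any neighbor is bad. All but a share $\Delta^{-3}$ of individuals are regular. Let $A'$ be $A$ with the links of bad vertices removed. Applying (F4) given the covariates, $\|A'-\bar A\|\le C\sqrt\Delta$ w.h.p.

*The term $Q$.* If $i$ is not bad, then

$$Q_i=\frac{\gamma(U_i)}{\Delta k(U_i)}\,\eta_i(A\eta)_i+O\big(\Delta^{-5/4}|\eta_i|(A|\eta|)_i\big).$$

For bad $i$, both $Q_i$ and the leading term are $O(1+|N_i|)$. Apply Lemma B.3 to the leading term and to the error. Since $\phi$ is symmetric,

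$$\frac1n\sum_iQ_i=\frac12\iint\phi\,\Gamma\,d\nu\,d\nu+O(\omega f^2+\Delta^{-2+\epsilon}).$$

*The term $Q'$.* Define

$$\delta_i=\frac{(\bar A\eta)_i}{\Delta k(U_i)},\qquad z_i=\frac{((A'-\bar A)\eta)_i}{\Delta k(U_i)}.$$

Then $|\delta_i|\le Cf$, $|z_i|\le C$ and $n^{-1}\sum_iz_i^2\le Cf/\Delta$. For regular $i$, we have $\chi_i=(1+O(\Delta^{-1/4}))(\delta_i+z_i)$. Taylor's formula and the inequality $2|\delta_iz_i|\le\omega\delta_i^2+z_i^2/\omega$ give

$$Q_i'=\tfrac12g''(D_i,x^*(U_i),U_i)\,\delta_i^2+O\big((f+\omega)f^2+z_i^2/\omega\big).$$

The average of $z_i^2/\omega$ is at most $\omega f^2+C\omega^{-3}\Delta^{-2}$. Individuals who are not regular contribute $O(\Delta^{-3})$.

W.h.p., $D$ and $D^0$ differ on a share at most $f+Cs_0$. Replacing $D_i$ by $D_i^0$ in $g''$ therefore costs $O((f+\omega)f^2)$. Finally, $\delta_i=\int\phi(U_i,v)\,\nu(dv)/k(U_i)$. By the law of large numbers and equicontinuity,

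$$\frac1n\sum_ig''(D_i^0,x^*(U_i),U_i)\frac{\phi(U_i,u)\phi(U_i,v)}{k(U_i)^2}\longrightarrow H(u,v)-\phi(u,v)\Gamma(u,v)$$

uniformly in $(u,v)$. Adding the three terms proves the lemma. ∎

**Lemma C.2** (Localization). *For every $f_0>0$ there is $c>0$ such that, for large $\Delta$, w.h.p. every allocation that differs from $D^0$ on a share at least $f_0$ satisfies $W_n(D)\le W_n(D^0)-c$.*

*Proof.* Let $M_n(D)$ be (1) with $x_i(D)$ replaced by $\min\{1,(\bar AD)_i/(\Delta k(U_i))\}$. This quantity does not depend on $\Delta$ or on the links. The regular vertices and the matrix $A'$ of the previous proof give $\sup_D|W_n(D)-M_n(D)|\le C\Delta^{-1/4}$ w.h.p.

Almost surely, the empirical law of the covariates converges weakly to the law $P$ of $Z$, and the first absolute moments of $\tau$ converge. Take any sequence of allocations. Along a subsequence, the measures that put mass $D_i/n$ at $Z_i$ converge weakly to $\pi\,dP$ for some $0\le\pi\le1$. Along that subsequence $M_n(D)\to W_\infty(\pi)$, by continuity of $\phi$ and $g$. The share of disagreement with $D^0$ tends to $\mathbb E|\pi-\pi^*|$, because $P(h^0=0)=0$. Likewise $M_n(D^0)\to W_\infty(\pi^*)$.

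Since $\pi^*$ is binary, $\mathbb E|\pi-\pi^*|$ is affine in $\pi$. The set on which it is at least $f_0$ is thus weak-star compact. The functional $W_\infty$ is weak-star continuous, so by uniqueness its maximum on this set is strictly below $W_\infty(\pi^*)$. ∎

**Proposition C.3.** *Fix $R\ge0$ and $\epsilon>0$. Let $\pi$ be a rule of finite radius, with decision $D$ at the root of the tree. Put $\eta=D-D_o^R$, $f=\mathbb E|\eta|$ and $\nu=\mathbb E[\eta;\,U\in\cdot\,]$. Then, uniformly over rules,*

$$L(\pi)=-\mathbb E[\eta h^R]-\tfrac12\mathcal H(\nu)+O\big((f+\omega)f^2+s_R^2\Delta^\epsilon\big).\tag{10}$$

*The same holds with $\liminf$ in (2).*

*Proof.* Decrease $f_0$ so that the term $C(f+\omega)f^2$ in Lemma C.1 is at most $\underline cf^2/2$ for $f\le2f_0$. By Lemma C.2, w.h.p. a first-best allocation differs from $D^0$ on a share below $f_0$. It therefore differs from $D^R$ on a share below $2f_0$. Lemmas C.1 and B.4 now give, w.h.p.,

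$$0\le\max_DW_n(D)-W_n(D^R)\le Cs_R^2\Delta^\epsilon.$$

Next apply the second form of Lemma C.1 to $D^\pi$. By (F1), the linear term and $f$ converge to their values on the tree. So does $\mathcal H(\nu)$, since $H$ is continuous. Taking expectations proves (10). ∎

## Appendix D Loss Bounds

### D.1 Proof of Theorem 4.1

Write $\xi=\xi^R$, and define

$$\hat\xi=\mathbb E[\xi\mid U,S],\qquad \hat h=h^0+\hat\xi,\qquad \hat D=1\{\hat h>0\},\qquad \sigma^2=\mathbb E[\rho(U)(\xi-\hat\xi)^2].$$

Given $U$, the pair $(\xi,S)$ is independent of $\tau$, so $\hat h=\mathbb E[h^R\mid Z,S]$. Both $\xi$ and $\hat\xi$ are $O_*(s_0)$, and $\rho$ is bounded away from zero.

Apply (F3) to $(\xi,\hat\xi)$. Splitting according to whether $|\xi|+|\hat\xi|\le\Delta^{-1/4}$, we obtain

$$\mathbb E[(D_o^R-\hat D)h^R]=\tfrac12\sigma^2+O(\Delta^{-1/4}\sigma^2+\Delta^{-2}),\qquad P(D^R_o\ne\hat D)\le C\sigma.$$

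Since $\mathbb E[\xi-\hat\xi\mid U]=0$, the measure $\mathbb E[\hat D-D_o^R;\,U\in\cdot\,]$ has total variation at most $Cs_0\sigma$.

Let $D$ be the decision of any rule $\pi$ based on $(Z,S)$. Put $\eta'=D-\hat D$, and define $f'$ and $\nu'$ from $\eta'$. Then $\mathbb E[\eta'h^R]=\mathbb E[\eta'\hat h]$, $f\le f'+C\sigma$, and $|\mathcal H(\nu)-\mathcal H(\nu')|\le Cs_0(f'^2+\sigma^2)$. Using $\sigma=O(s_0)$, equation (10) becomes

$$L(\pi)=\tfrac12\sigma^2-\mathbb E[\eta'\hat h]-\tfrac12\mathcal H(\nu')+O\big((f'+\omega)f'^2+\omega\sigma^2+s_R^2\Delta^\epsilon\big).\tag{11}$$

Taking $D=\hat D$ gives the upper bound.

For the lower bound, Lemma C.2 shows that a rule with $P(D\ne D_o^0)>f_0$ is worse than $\pi^*$, which is also available. We may therefore assume $f'\le2f_0$. By Lemma B.4, the second and third terms in (11) add up to at least $\underline cf'^2$. For small $f_0$, this absorbs $O((f'+\omega)f'^2)$. ∎

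### D.2 Proof of Theorem 4.2 and Corollary 4.3

Apply Theorem 4.1 with $R=r+1$, with $\epsilon<2^{-r-1}$, and with $S$ equal to the whole radius-$r$ neighborhood apart from the root's $\tau$. The remainder is $o(s_r^2)$.

Construct two trees that share their first $r$ generations, including covariates, and are conditionally independent beyond them. Let $\xi,\xi'$ be their values of $\xi^{r+1}$, and $q,q'$ their values of $q^{r+1}$. Put

$$v_r(u)=\tfrac12\mathbb E[(\xi-\xi')^2\mid U=u],\qquad P_r(u)=P(q\ne q'\mid U=u).$$

Then $v_r(u)=\mathbb E[\operatorname{Var}(\xi^{r+1}\mid U,S)\mid U=u]$. We claim that

$$v_r(u)/s_r^2\to V_r(u),\qquad P_r(u)/s_r\to2\vartheta\rho(u)\sqrt{V_r(u)},\tag{12}$$

with both ratios uniformly bounded.

*The first limit implies the second.* Given $U$, the difference $\xi-\xi'$ is a symmetric Poisson sum with terms $O(1/\Delta)=o(s_r)$. For $r=0$ it is a difference of two independent Poisson sums. For $r\ge1$ it is

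$$\xi-\xi'=\frac1\Delta\sum_{j\in N_o}\Gamma(U,U_j)(q_j-q'_j),\tag{13}$$

where each pair $(q_j,q_j')$ comes from the same construction with $r-1$ in place of $r$. By the central limit theorem, $(\xi-\xi')/s_r$ converges to $N(0,2V_r(u))$, possibly degenerate. Its second moments are bounded, so $\mathbb E[|\xi-\xi'|\mid U=u]/s_r\to2\vartheta\sqrt{V_r(u)}$. Finally, (F3) and the Cauchy–Schwarz inequality give

$$P_r(u)=\rho(u)\,\mathbb E[|\xi-\xi'|\mid U=u]+O(s_0s_r).$$

*Induction.* By (F2), $v_0=V_0/\Delta$. For $r\ge1$, equation (13) gives

$$2v_r(u)=\frac1\Delta\int\phi(u,v)\Gamma(u,v)^2P_{r-1}(v)\,\alpha(dv).$$

Dominated convergence and $s_r^2=s_{r-1}/\Delta$ prove (12), and hence the limit in the theorem.

*Own degree.* Take $S=|N_o|$ and $R=1$. Given the type and degree, the neighbors are i.i.d. Therefore

$$\Delta\,\mathbb E[\operatorname{Var}(\xi^1\mid U,S)\mid U=u]=V_0(u)-\frac{\bar\psi(u)^2}{k(u)}\ge\int\phi(u,v)\Gamma(u,v)^2\bar\pi(v)(1-\bar\pi(v))\,\alpha(dv).$$

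The inequality follows by conditioning also on the neighbors' types. This gives the constant in Corollary 4.3.

*Positivity.* Since $\rho(v)>0$, we have $0<\bar\pi(v)<1$. Suppose that treatments interact. The set $\mathcal O=\{u:\phi(u,v)\Gamma(u,v)\ne0\text{ for some }v\}$ is then nonempty and open, and the last display is positive on it. By symmetry, $\phi(u,v)\Gamma(u,v)\ne0$ implies $v\in\mathcal O$. Induction in (3) shows that every $V_r$ is positive on $\mathcal O$.

If treatments do not interact, then $\xi^R=\xi^1$ for all $R\ge1$ by (4). Theorem 4.1 with $R$ large gives the stated bound on $L_1$. ∎

### D.3 Proof of Theorem 4.4

Use (10) with $R=r+1$ and $\epsilon<2^{-r-1}$.

(i) By Lemma B.1 and (F3), $f=O(s_r)$ and $\nu$ has total variation $O(1/\Delta)$. Hence

$$L(D^r)=\tfrac12\mathbb E\big[\rho(U)(\xi^{r+1}-\xi^r)^2\big]+o(s_r^2).$$

Repeat the induction of Section D.2 with the Poisson sum (4), whose mean is $O(1/\Delta)=o(s_r)$. Given $U=u$, the ratio $(\xi^{r+1}-\xi^r)/s_r$ converges, with its moments, to $N(0,\tilde V_r(u))$, where $\tilde V_0=V_0$. This normal law has mean absolute value $\sqrt2\,\vartheta\,\tilde V_r(u)^{1/2}$. Thus $\tilde V_r$ satisfies (3) with $\sqrt2\,\vartheta$ in place of $\vartheta$, and $\tilde V_r=2^{1-2^{-r}}V_r$.

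(ii) Let tildes denote the scores and messages computed from the estimates. Then $|\tilde h^t-h^t|\le E_t$, where $E_0=\kappa$ and

$$E_t=2\kappa+\frac{\kappa K_o}\Delta+\frac C\Delta\sum_{j\in N_o}1\{\tilde q^{t-1}_{j\uparrow}\ne q^{t-1}_{j\uparrow}\}.$$

Given $U$, the pair $(E_t,\xi^t)$ is independent of $\tau$. Hence $P(\tilde q^t\ne q^t\mid U)\le C\,\mathbb E[E_t\mid U]$, and by induction both sides are $O(\kappa)$. By (F2), $\mathbb EE_r^2\le C(\kappa^2+\kappa/\Delta)$.

The estimated rule can disagree with $D^R_o$ only if $|h^R|\le E:=E_r+|\xi^R-\xi^r|$. Integrating out $\tau$ bounds both $f^2$ and $|\mathbb E[\eta h^R]|$ by $C\,\mathbb EE^2\le C(\kappa^2+s_r^2)$. Since $|\mathcal H(\nu)|\le Cf^2$, equation (10) completes the proof. ∎

### D.4 Proof of Theorem 5.1

(i) Radius-zero rules need no interviews, so only the lower bound requires proof. Fix a strategy, with surveyed set $T$ and allocation $D$, and put $\eta=D-D^0$. By Lemma C.2, replacing $D$ by $D^0$ whenever $f\ge f_0$ lowers expected welfare by at most $o(1)$. We may therefore assume $f<f_0$.

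Let $\psi_{ij}=\psi(U_i,U_j,D_j^0)$. By the law of large numbers and equicontinuity, $\Delta^{-1}\sum_j\bar A_{ij}\psi_{ij}=\bar\psi(U_i)+o_P(1)$ uniformly in $i$. Use (9) with $R=0$, and Lemma B.4 with $h=h^0$. W.h.p.,

$$W_n(D)-W_n(D^0)\le-\frac{\underline c}2f^2+\frac1{n\Delta}\sum_{i,j}\eta_i\psi_{ij}(A_{ij}-\bar A_{ij})+C\Delta^{-3/2}.\tag{14}$$

At every stage of the survey, the unrevealed links are conditionally independent, with their original probabilities. Split the normalized sum in (14) into four parts.

- *Neither $i$ nor $j$ is in $T$.* This part has expectation zero, since $\eta$ and $T$ are determined by the policy-maker's information.
- *$i\notin T$ and $j\in T$.* By Lemma B.3, this part is at most $\omega(f+\beta)^2+\Delta^{-3/2}$ w.h.p.
- *$i\in T$, and $j$ was surveyed before $i$.* This part is at most $C(n\Delta)^{-1}\sum_{i,j\in T}(A_{ij}+\bar A_{ij})$. By Lemma B.3, it is $O(\beta^2+\Delta^{-3/2})$ w.h.p.
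- *$i\in T$, and $j$ was not surveyed before $i$.* When $i$ is selected, the sum over such $j$ of $\psi_{ij}(A_{ij}-\bar A_{ij})$ has conditional second moment $O(\Delta)$. There are at most $\beta n$ selections, so this part has expected absolute value $O(\beta/\sqrt\Delta)$.

The term $2\omega f^2$ arising from the second part is absorbed by the first term of (14). Therefore

$$\limsup_n\ \mathbb E[W_n(D)-W_n(D^0)]\le C\big(\beta\Delta^{-1/2}+\beta^2+\Delta^{-3/2}\big)=o(1/\Delta).$$

The loss of $D^0$ is $(c_0+o(1))/\Delta$, also with $\liminf$ in (2). This proves (i).

For the upper bounds, let $y=\beta/(4\bar\rho)$, where $\bar\rho$ bounds the conditional densities of $\tau$. Interview $T=\{i:|h^0(Z_i)|\le y\}$, which is within budget w.h.p. Run $r$ rounds of Algorithm 1, fixing all messages and decisions of each $j\notin T$ at $\pi^*(Z_j)$. This uses only the neighbor lists of $T$, and it is a rule of radius $r$. We apply (10) with $R=r$.

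(ii) Take $r=1$. A disagreement with $D^1_o$ requires $y<|h^0|\le|\xi^1|$. Integrating out $\tau$ and using $\xi^1=O_*(s_0)$ gives

$$f^2+|\mathbb E[\eta h^1]|\le C\,\mathbb E\big[(\xi^1)^2;\,|\xi^1|>y\big]\le\frac C{y^2\Delta^2}=o(1/\Delta).$$

Equation (10) with $\epsilon=1/4$ gives the claim.

(iii) Choose $r$ with $2^{-r}\le\epsilon/2$. By induction on the rounds, the modified algorithm agrees with $D_o^r$ unless one of the values $\xi$ used to compute $D_o^r$ exceeds $y$ in absolute value. The expected number of such values is $O(\Delta^r)$. Given the type of its vertex, each exceeds $y$ with probability at most $C_p\Delta^{-p\epsilon}$, for every $p$. Hence $f=O(\Delta^{-4})$.

On a disagreement, $|h^r|\le C(1+K_o/\Delta)$. So $|\mathbb E[\eta h^r]|\le C\sqrt f=O(\Delta^{-2})$. Equation (10), with $\epsilon/2$ in place of $\epsilon$, gives a loss of $O(\Delta^{-2+\epsilon})$. ∎

### D.5 Proof of Proposition 6.1

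All scores now refer to the net benefit $\tau-\lambda$. Let $W_n^\lambda$ be the corresponding welfare, and take $R=r+1$ and $\epsilon<2^{-r-1}$.

Let $h$ be either $h^R$ or the score $\hat h$ of Section D.1 for the radius-$r$ signal. By Lemma B.1(a) and (F3),

$$P(h>y)=\bar p-y\int\rho\,d\alpha+O(\Delta^{-1}+y^2).$$

Hence $P(h>y)=\bar p$ for some $y=O(1/\Delta)$. The shifted rule $1\{h>y\}$ differs from $1\{h>0\}$ with probability $O(1/\Delta)$, and only where $|h|=O(1/\Delta)$.

For $h=h^R$, equation (10) shows that the shifted rule has net loss $o(s_r^2)$. Withdrawing $o_P(n)$ treatments makes its allocation exactly feasible. This changes expected welfare by $o(1)$, because $|\tau_i|$ and $|N_i|$ are uniformly integrable. Conversely, every feasible allocation satisfies $W_n(D)\le\lambda\bar p+W_n^\lambda(D)$. As $n\to\infty$, the expected constrained first best is therefore within $o(s_r^2)$ of $\lambda\bar p+\mathbb E\max_DW_n^\lambda(D)$.

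It follows that the constrained loss of a feasible rule is at least its net loss minus $o(s_r^2)$. The two agree up to $o(s_r^2)$ if the rule treats a share exactly $\bar p$. Theorem 4.2 gives the lower bound. For the upper bound, apply (11) to the shifted rule built from $\hat h$, for which $f'=O(1/\Delta)$ and $\mathbb E[\eta'\hat h]=O(\Delta^{-2})$. ∎
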